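\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\He}{\mathrm{He}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\cE}{\mathcal E}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}

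\title{Tight SQ Bounds for the Random Sparse Planted Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a $\rho$-sparse Rademacher vector is hidden in an otherwise random $d$-dimensional subspace of $\R^n$. Ding and Hua proved that detecting it takes super-polynomially many queries to $\VSTAT(n)$ when $n\ll\rho^2d^2$ and $\rho\gg 1/\sqrt d$. Their theorem gives at most $\exp(d^{0.001})$ queries.

We determine the Statistical Query (SQ) complexity of this problem at every sparsity, with or without noise, by proving lower bounds and giving matching algorithms. For example, in the noiseless model with $\rho\ge1/\sqrt d$ bounded away from $1/3$:
\begin{itemize}
\item testing takes one query if $n\ge C\rho^2d^2$, and $\exp(\Omega(\sqrt d))$ queries if $n\le c\rho^2d^2$;
\item for $\rho^{-2}\ll n\le c\rho^2d^2$, the number of queries is $\exp(\Theta(d(\rho^2/n)^{1/4}))$;
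\item estimating the hidden direction stays hard for longer, and takes $\exp(\Theta(\rho d^{3/2}/\sqrt n))$ queries for $\rho^2d^2\le n\le c\rho^2d^3/\log^2d$.
\end{itemize}
We also obtain tight bounds for sparse Gaussian vectors, which answers a question of Ding and Hua. The main tool is a bound, derived from hypercontractivity, on the overlap of two independent points of a large subset of the sphere.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In the Random Sparse Planted Vector problem, we see a basis of a $d$-dimensional subspace of $\R^n$ that contains one sparse vector and is otherwise random. The task is to detect or find that vector. The problem is a standard test case for spectral and sum-of-squares methods \cite{BKS14,HSSS16,MW21}, and it is an instance of non-Gaussian component analysis.

When a $\rho$ fraction of the entries are non-zero, a spectral method succeeds for $n\gg\rho^2d^2$ and low degree polynomials fail for $n\ll\rho^2d^2$ \cite{MW21}. Ding and Hua \cite{DH23} proved a Statistical Query (SQ) lower bound at the same threshold. For $\rho\gg1/\sqrt d$, noise level $\sigma<d^{-100}$ and $\rho^2d^{1.99}\le n\le\rho^2d^2/\mathrm{polylog}\,d$, they showed that the statistical dimension of the testing problem is at least
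\begin{equation}\label{eq:DH}
\exp\Big(\Big(\frac{\rho^2d^2}{n\,\mathrm{polylog}\,d}\Big)^{0.1}\Big).
\end{equation}
This never exceeds $\exp(d^{0.001})$, whereas exhaustive search uses $\exp(O(d))$ queries. The bound also leaves open sparser vectors, larger noise, and estimation above the testing threshold.

\begin{question}
How many statistical queries does the Random Sparse Planted Vector problem require, as a function of $d$, $n$, the sparsity and the noise?
\end{question}

We answer this question for both testing and estimation. The answer differs in form from \eqref{eq:DH}. As $n$ decreases past $\rho^2d^2$, the cost of testing jumps from one query to $\exp(\Theta(\sqrt d))$ queries.

\subsection{Models}

\begin{definition}[Sparse variables]
Let $\rho\in(0,1]$. A Bernoulli-Rademacher variable $x\sim BR(\rho)$ is $0$ with probability $1-\rho$, and is otherwise uniform on $\{\pm\rho^{-1/2}\}$. A Bernoulli-Gaussian variable $x\sim BG(\rho)$ is $0$ with probability $1-\rho$, and is otherwise drawn from $N(0,1/\rho)$.
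\end{definition}

\begin{model}[Multi-sample planted vector]\label{model}
Let $X=x+\sigma\xi$, where $x\sim BR(\rho)$ and $\xi\sim N(0,1)$ are independent. For a unit vector $u\in\R^d$, let $P_u$ be the law of
\[
z=Xu+(I_d-uu^\top)g,\qquad g\sim N(0,I_d)\text{ independent of }X .
\]
\end{model}

Stack $n$ samples from $P_u$ as the rows of a matrix $Z$, with $u$ uniformly random. The columns of $Z$ are then a randomly rotated basis of the span of $d-1$ Gaussian vectors and the noisy sparse vector $Zu$ \cite{MW21,DH23}. We also use the notation $P_u$ for other symmetric laws of $X$.

\subsection{Estimation and hypothesis testing}

In both problems $u$ is uniform on the sphere, and $\rho,\sigma$ are known.

\begin{problem}[Hypothesis testing]
Decide whether the sample distribution is $Q=N(0,I_d)$ or $P_u$, with error probability at most $1/3$ in each case.
\end{problem}

\begin{problem}[Estimation]
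Fix $\alpha\in(0,1)$. Given that the sample distribution is $P_u$, output a unit vector $\hat u$ such that $|\ip{\hat u,u}|\ge\alpha$ with probability at least $2/3$.
\end{problem}

We estimate $u$ because it is the parameter of the distribution, and it determines the planted vector $Zu$.

\subsection{Statistical Query framework}

An SQ algorithm \cite{Kea98} sees the distribution only through approximate expectations. We write $P\phi$ for $\E_{z\sim P}\phi(z)$.

\begin{definition}[VSTAT oracle \cite{FGRVX17}]
On a query $\phi:\R^d\to[0,1]$ with $p=P\phi$, the oracle $\VSTAT(n)$ for $P$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.
\end{definition}

For either problem, $q(n)$ denotes the least number of queries with which a randomized adaptive algorithm succeeds against every such oracle. We write $q_{\rm test}$ and $q_{\rm est}$ when we need to distinguish the two. Only queries are counted, and running time is not restricted.

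\subsection{Our results}

We describe the accuracy that is necessary and sufficient for a budget of about $e^L$ queries. Put
\begin{equation}\label{eq:params}
\kappa=\max\Big\{\frac Ld,\frac1{\sqrt d}\Big\},\qquad
\tau=\begin{cases}\kappa&\text{for testing},\\ L/d&\text{for estimation},\end{cases}\qquad
\mu=\frac{L}{\rho d}+\frac1{\rho^2d},
\end{equation}
and for $\beta>0$ define
\[
\Delta_\beta=
\begin{cases}
\tau^2\big(\sigma^4+(\rho^{-1}-3)^2\kappa^2+\kappa^4\big)&\text{if }\rho\ge\kappa,\\[3pt]
\tau^2+\min\{\rho,\tau\}^2\min\{\rho^{-1},e^{\beta\mu}\}&\text{if }\rho<\kappa .
\end{cases}
\]

\begin{theorem}[SQ complexity of testing and estimation]\label{thm:main}
There are constants $c,C>0$, depending only on $\alpha$, such that the following holds for both problems. Let $d\ge C$, $0<\rho\le1$, $0\le\sigma\le1/2$ and $\log d\le L\le d/100$.
\begin{itemize}
\item[(a)] If $n\le c/\Delta_C$, then $q(n)\ge e^L/12$.
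\item[(b)] If $n\ge C/\Delta_c$, then $q(n)\le e^{CL}$. The algorithm is deterministic, non-adaptive and correct for every $u$. For testing with $L\le\sqrt d$, it makes a single query.
\end{itemize}
\end{theorem}

The two parts match up to constant factors in $n$ and $L$, except in the narrow window $(d\log d)^{-1/2}\lesssim\rho\lesssim d^{-1/2}$. There the constant in $e^{\beta\mu}$ also costs a constant factor in $\rho$. Solving for $L$ gives the following in the range of sparsities studied in \cite{DH23}.

\begin{corollary}[Number of queries]\label{cor:table}
Let $\rho\ge d^{-1/2}$, $|\rho-1/3|\ge1/100$ and $\sigma^2\le\min\{1/4,\,1/(\rho\sqrt d)\}$. For suitable constants $c,C$ and all $d,n\ge C$, we have $\log q_{\rm est}(n)=\Theta(\Lambda(n))$ in each of the ranges
\[
\Lambda(n)=\begin{cases}
\rho d^{3/2}/\sqrt n&\text{for }\ \rho^2d^2\le n\le c\rho^2d^3/\log^2d,\\
d\,(\rho^2/n)^{1/4}&\text{for }\ \rho^{-2}\le n<\rho^2d^2,\\
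\rho d\,\log\big(2/(\rho^2n)\big)&\text{for }\ C/\rho\le n<\rho^{-2},\\
d/\sqrt n&\text{for }\ n\le c/\rho .
\end{cases}
\]
The same holds for $q_{\rm test}(n)$ if in addition $n\le c\rho^2d^2$. Moreover, $q_{\rm test}(n)=1$ for $n\ge C\rho^2d^2$, and $q_{\rm est}(n)=d^{O(1)}$ for $n\ge c\rho^2d^3/\log^2d$.
\end{corollary}

The proof also covers other planted distributions.

\begin{theorem}[Other planted distributions]\label{thm:other}
Both parts of Theorem~\ref{thm:main} hold in the following cases, with $\Delta$ in place of $\Delta_c$ and $\Delta_C$.
\begin{itemize}
\item[(i)] $X=x+\sigma\xi$ with $x\sim BG(\rho)$, $\rho\le1/2$ and $\kappa\le\rho/(12\log(1/\rho))$. Here $\Delta=\tau^2(\sigma^4+\kappa^2/\rho^2)$.
\item[(ii)] $X$ has a fixed symmetric law, the first moment at which it differs from $N(0,1)$ has order $k$, and $\E X^{4k}<\infty$. Here $\Delta=\tau^2\kappa^{k-2}$, and the constants may depend on the law.
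\end{itemize}
\end{theorem}

\paragraph{Implications.}
At $n=\rho^2d^{1.99}$ with $\rho\ge d^{-0.49}$ as in Corollary~\ref{cor:table}, the bound $\exp(d^{0.001})$ of \cite{DH23} improves to the true value $\exp(\Theta(d^{0.5025}))$. The polylogarithmic loss in the testing threshold disappears.

The admissible noise grows from $\sigma<d^{-100}$ to $\sigma^2\lesssim1/(\rho\sqrt d)$. This is the right limit, since for larger noise one query succeeds at $n=O(d/\sigma^4)$. At the exceptional point $\rho=1/3$, $\sigma=0$, the two thresholds move up to $d^3$ and $\widetilde\Theta(d^4)$. Theorem~\ref{thm:other}(i) answers the first open question of \cite{DH23}.

Finally, Ding and Hua observed that lattice reduction beats their SQ bound. For estimation, the noise-tolerant spectral method of \cite{MW21} also beats SQ algorithms. It uses $\widetilde O(\rho^2d^2)$ samples, and at that value of $n$ an SQ algorithm needs $\exp(\widetilde\Omega(\sqrt d))$ queries. Our estimation bound above $\rho^2d^2$ therefore describes a limit of the SQ model and is not evidence of computational hardness.

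\subsection{Background and prior work}

\subsubsection{Algorithms for the Sparse Planted Vector problem}
Known polynomial-time methods include linear programming \cite{DeH14}, sum-of-squares \cite{BKS14} and spectral algorithms \cite{HSSS16,MW21}. For $\rho\ll d^{-1/2}$ it is enough to threshold the row norms (see \cite{MW21}), and one of our queries does this. Subexponential-time algorithms appear in \cite{GHR24}. In the noiseless discrete case, lattice reduction works from $d+1$ samples \cite{ZSWB22,DK22}.

\subsubsection{Lower bounds for non-Gaussian component analysis}
The bound \eqref{eq:DH} comes from the connection between statistical dimension and low degree polynomials in \cite{BBHLS21}. The general SQ bound of Diakonikolas, Kane and Stewart \cite{DKS17} uses nearly orthogonal directions and requires $X$ to have finite $\chi^2$-divergence from $N(0,1)$. With $e^L$ directions, its correlations have order $(L/d)^{k/2}$. Theorem~\ref{thm:other}(ii) replaces this by $\max\{d^{-k/2},(L/d)^k\}$ for testing.

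Diakonikolas, Kane, Ren and Sun \cite{DKRS23} removed the $\chi^2$ assumption. For an even number $m$ of matched moments, they show that one needs tolerance about $d^{-(1/4-\delta)m}$ or $2^{d^{\Omega(\delta)}}$ queries. They also give an instance solved by one query of tolerance $d^{-(m+2)/4}$. Their theorem covers discrete and Bernoulli-Gaussian laws, but does not give the dependence on $\rho$ or the tradeoff between queries and accuracy. Lower bounds against other classes of algorithms are proved in \cite{DKPP24,DKLP25}.

\subsubsection{Hypercontractivity and gaps between testing and estimation}
Feldman, Perkins and Vempala \cite{FPV18} used hypercontractivity over the hidden parameter to prove SQ bounds. Dudeja and Hsu \cite{DuH21} applied this to tensor PCA. For polynomially many queries they found a gap between testing and estimation, and showed that spectral methods beat SQ algorithms. We follow their idea of changing the reference distribution for estimation.

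Hypercontractivity for large subsets of the sphere was used by Klartag and Regev \cite{KR11} in communication complexity. Conditioning on the norm of a sample and expanding its direction in spherical harmonics is the approach of \cite{JKMS25} to single-index models. Our polynomial queries are partial traces, as in \cite{HSSS16,DPLB24}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $d$ is large, $\log d\le L\le d/100$, and $s=1/\rho$. We often use
\[
\kappa^2\le\tau\le\kappa\le1/100 .
\]
The constants $c,C$ may change from line to line. They, and the constants hidden in $\lesssim$ and $O(\cdot)$, may depend on $\alpha$ and on parameters declared to be fixed.

The variable $X$ is always symmetric. Its Hermite moments are
\[
m_k=\E\,\He_k(X)=\E(X+\im\zeta)^k,\qquad\zeta\sim N(0,1)\text{ independent of }X .
\]
They vanish for odd $k$, and \emph{all sums over $k$ run over even $k\ge2$}. We put $w_k=\tau^2\kappa^{k-2}$. If $X=Y+\sigma\xi$ with $\sigma\le1$, then $m_k=\E(Y+\im\sqrt\theta\zeta)^k$, where $\theta=1-\sigma^2$. In Model~\ref{model} this gives
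\begin{equation}\label{eq:moments}
m_2=\sigma^2,\qquad m_4=s-3+3\sigma^4,\qquad m_6=s^2-15s\theta+45\theta^2-15\theta^3 .
\end{equation}

\subsection{Notations for mixtures of planted distributions}
Let $\nu$ be the uniform measure on $\Sph$. A set $S\subseteq\Sph$ is \emph{large} if $\nu(S)\ge e^{-L}$. Let $P_S$ be the average of $P_u$ over $u\in S$, and let $\bar P=P_{\Sph}$. The \emph{reference distribution} is
\[
R=Q\ \text{ for testing},\qquad R=\bar P\ \text{ for estimation}.
\]

\subsection{Lower bounds from large sets}
As in \cite{Fel17a}, we compare expectations on the square-root scale. Define
\[
h(P,P')=\sup_{\phi:\R^d\to[0,1]}\big|\sqrt{P\phi}-\sqrt{P'\phi}\big| .
\]
This is a metric. Its square is at most the total variation distance. Its square is also jointly convex, because $(p,p')\mapsto(\sqrt p-\sqrt{p'})^2$ is convex. By Cauchy--Schwarz, $h(P,P')^2\le\chi^2(P\|P')$.

We write $\norm{P-P'}_Q$ for the $L^2(Q)$ norm of the density of $P-P'$ with respect to $Q$. The next two lemmas are proved in Appendix~\ref{app:prelim}. The first is a form of the standard argument of \cite{FGRVX17,FPV18}.

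\begin{lemma}\label{lem:sets}
If $h(P_S,R)^2\le1/(16n)$ for every large $S$, then $q(n)\ge e^L/12$.
\end{lemma}

\begin{lemma}\label{lem:regular}
Fix $B$ and suppose $\E X^2\le B$. Then every distribution $P$ satisfies $h(P,R)\lesssim\norm{P-R}_Q+e^{-cd}$.
\end{lemma}

\section{Overview of techniques}

\subsection{The limit of pairwise correlations}
The statistical dimension used in \cite{DH23} conditions on an arbitrary event about a pair $(u,v)$. The correlation of $P_u$ and $P_v$ is $\sum_km_k^2\ip{u,v}^k/k!\ge m_4^2\ip{u,v}^4/24$. If $|m_4|\asymp1/\rho$, this exceeds $1/n$ once $|\ip{u,v}|\ge C(\rho^2/n)^{1/4}$. For large $n$, that event has probability $\exp(-O(1+\rho d/\sqrt n))$. So at $n=\rho^2d^{1.99}$, no analysis of this dimension can give more than $\exp(O(d^{0.005}))$.

\subsection{Overlaps within a large set}
A query rules out a \emph{set} $S$ of directions, so only product events $S\times S$ matter. Two independent points of a cap of measure $e^{-L}$ have overlap of order $L/d+1/\sqrt d$. This is much smaller than the overlap $\sqrt{L/d}$ that a general event of the same probability can force. We show that every large set obeys the bound suggested by caps. The term $1/\sqrt d$ dominates until $L=\sqrt d$, which explains the jump. For estimation, the reference $\bar P$ cancels the part of the signal that does not depend on $u$.

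\subsection{High degrees and very sparse vectors}
For $\sigma=0$ the measure $P_u$ is singular, but $P_S$ has a density, so we need no limit in $\sigma$. When $\rho\ge\kappa$, the Hermite series of $P_S$ is dominated by degrees $2$, $4$ and $6$. When $\rho<\kappa$, the higher degrees add up to the factor $e^{\Theta(\mu)}$. This growth stops once the samples with $x\ne0$ can be recognized individually, because they have total mass only $\rho$. We capture this by treating the two kinds of samples separately.

\subsection{Matching queries}
Among $e^{O(L)}$ well-chosen directions, some $v$ has $\ip{u,v}\approx\sqrt{L/d}$. All our queries are functions of $\ip{v,z}$ and $\norm z$. We use slices of polynomials when $\rho\gtrsim\kappa$, and tail events for sparser vectors.

\section{SQ lower bound for moderately sparse vectors}\label{sec:moderate}

This section proves the following bound for a general symmetric $X$, and then applies it to $\rho\ge\kappa$.

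\begin{lemma}\label{lem:general}
Fix $B$ and an even $K\ge2$, and suppose $\E X^2\le B$. Every large $S$ satisfies
\[
h(P_S,R)^2\lesssim\sum_{k<K}m_k^2w_k+(1+\E X^K)^2w_K+\Pr(X^2>4/\kappa).
\]
\end{lemma}

Fix a large $S$. Let $\gamma=\ip{u,v}$ for independent $u,v$. We write $\E_S$ when both are uniform on $S$, and $\E_\nu$ when both are uniform on the sphere. Define
\[
N_k=\E_S\gamma^k\ \text{ for testing},\qquad N_k=\E_S\gamma^k-\E_\nu\gamma^k\ \text{ for estimation}.
\]

\subsection{Exact formula for the distance to the reference}

\begin{lemma}\label{lem:hermite}
For even $k$ we have $0\le N_k\le\E_S\gamma^k$. If $X=Y+\sigma\xi$ with $Y$ bounded and symmetric, then
\[
\norm{P_S-R}_Q^2=\sum_k\frac{m_k^2}{k!}N_k
\]
whenever the right side is finite.
\end{lemma}

\begin{proof}
For testing, let $H_k(z)=\E_{u\in S}\He_k(\ip{u,z})$. For estimation, subtract from it the same average over the whole sphere. We have $\E_Q[\He_j(\ip{u,z})\He_k(\ip{v,z})]=\mathbf 1_{j=k}\,k!\,\gamma^k$. Also, the law of $\gamma$ is the same whether one or both of $u,v$ are uniform on the sphere. So the $H_k$ are orthogonal in $L^2(Q)$, with squared norms $k!N_k$. This gives the first claim, and shows that $F=\sum_km_kH_k/k!$ has the stated norm.

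It remains to identify $F$ with the density of $P_S-R$. For a polynomial $f$, the conditional expectation of $f$ given $\ip{u,z}$ is the same univariate polynomial under $P_u$ and under $Q$. Its Hermite expansion gives the finite sum
\[
P_uf-Qf=\sum_k\frac{m_k}{k!}\,\E_Q[f(z)\He_k(\ip{u,z})].
\]
Hence the signed measures $P_S-R$ and $F\,dQ$ have the same moments. Both have exponential moments of all orders, so they are equal.
\end{proof}

\subsection{Moments of the overlap within a large set}

Let $\psi=\mathbf 1_S/\nu(S)$. Let $\psi_\ell$ be its projection onto the spherical harmonics of degree $\ell$, and put $W_\ell=\norm{\psi_\ell}_{L^2(\nu)}^2$. Note that $W_0=1$.

\begin{lemma}\label{lem:overlap}
For $0\le r\le1$ and $0\le\lambda\le d$,
\begin{align}
\sum_{\ell\ge2}r^\ell W_\ell&\le e^2\min\{1,Lr\}^2e^{2Lr},\label{eq:levels}\\
\sum_k\frac{\lambda^k}{k!}N_k&\lesssim\min\{1,\lambda\tau\}^2\exp\Big(\frac{2L\lambda}d+\frac{\lambda^2}{2d}\Big).\label{eq:mgf}
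\end{align}
In particular, $N_k\lesssim k!\,w_k$ for every even $k\ge2$.
\end{lemma}

\begin{proof}
By Beckner's inequality (Fact~\ref{fact:beckner}),
\[
\sum_{\ell\ge0}r^\ell W_\ell\le\norm\psi_{1+r}^2=\nu(S)^{-2r/(1+r)}\le e^{2Lr}.
\]
This gives \eqref{eq:levels} when $Lr\ge1$. When $Lr<1$, use $r^\ell\le(Lr)^2L^{-\ell}$ for $\ell\ge2$, and apply the same bound at $1/L$.

Let $b_\ell$ be the eigenvalue of the kernel $\cosh(\lambda\ip{u,v})$ on harmonics of degree $\ell$. By Facts~\ref{fact:harmonics}(ii) and~\ref{fact:coordinate}, $b_\ell=0$ for odd $\ell$, and $0\le b_\ell\le(\lambda/d)^\ell e^{\lambda^2/(2d)}$ for even $\ell$. Therefore
\[
\E_S\cosh(\lambda\gamma)-\E_\nu\cosh(\lambda\gamma)=\sum_{\ell\ge2}b_\ell W_\ell
\le e^2\min\Big\{1,\frac{\lambda L}d\Big\}^2\exp\Big(\frac{2L\lambda}d+\frac{\lambda^2}{2d}\Big).
\]
This is \eqref{eq:mgf} for estimation. For testing we add $\E_\nu\cosh(\lambda\gamma)-1\le\min\{1,\lambda^2/d\}e^{\lambda^2/(2d)}$, and use $\tau=\max\{L/d,d^{-1/2}\}$. The last claim follows by taking $\lambda=1/\kappa$, since all terms are non-negative.
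\end{proof}

\subsection{Bounding the high degree part}

\begin{lemma}\label{lem:tail}
Fix an even $K\ge0$. Let $X=Y+\sigma\xi$, where $\sigma\le1$, $Y$ is symmetric, $Y^2\le T$ and $1/\kappa\le T\le d/20$. Then
\[
\sum_{k\ge K}\frac{m_k^2}{k!}N_k\lesssim(1+\E Y^K)^2\,T^{-K}\min\{1,T\tau\}^2\exp\Big(\frac{32LT+128T^2}{d}\Big).
\]
\end{lemma}

\begin{proof}
First let $K\le k\le4T$. We have $|m_k|\le2^k(\E Y^k+\E\zeta^k)$ and $\E Y^k\le T^{(k-K)/2}\E Y^K$. Cauchy--Schwarz and $\E\zeta^{2j}\le j^j$ give $\E\zeta^k\lesssim(4T)^{(k-K)/2}$. Thus
\[
m_k^2\lesssim(1+\E Y^K)^2(16T)^{k-K}.
\]
By \eqref{eq:mgf} with $\lambda=16T\le d$, these terms satisfy the claimed bound.

Now let $k>4T$. By Fact~\ref{fact:cramer}, $|m_k|/\sqrt{k!}\le\E e^{X^2/4}\le\sqrt2\,e^{T/2}$. Also $\E_SF(\gamma)\le e^L\E_\nu F(\gamma)$ for every $F\ge0$, as we see by dropping the condition $v\in S$. Split at $|\gamma|=1/2$ and use the density bound in Fact~\ref{fact:coordinate}:
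\[
\sum_{k>4T}N_k\le2^{1-4T}+e^L\,\E_\nu\frac{\mathbf 1\{|\gamma|>1/2\}}{1-\gamma^2}
\le2^{1-4T}+e^L\sqrt d\,(3/4)^{(d-5)/2}\le2^{1-4T}+e^{L-d/8}.
\]
Since $2T+L\le d/8$, the terms with $k>4T$ contribute $O(e^{-T})=O(T^{-K-2})$. This suffices, because $1/T\le\kappa\le\tau/\kappa\le\min\{1,T\tau\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $T=4/\kappa\le4\sqrt d$ and $Y=X\mathbf 1\{X^2\le T\}$. Replacing $X$ by $Y$ moves each of $P_S$ and $R$ by at most $\Pr(X^2>T)$ in total variation. This accounts for the last term of the bound.

For the model with $Y$, use $N_k\lesssim k!\,w_k$ for $k<K$, and Lemma~\ref{lem:tail} with $\sigma=0$ for $k\ge K$. The exponential factor in that lemma is $O(1)$. Lemmas~\ref{lem:regular} and~\ref{lem:hermite} then give
\[
h(P_S,R)^2\lesssim\sum_{k<K}m_k(Y)^2w_k+(1+\E X^K)^2w_K+e^{-cd},
\]
and $e^{-cd}\lesssim w_K$. Finally, for even $k<K$,
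\[
|m_k(Y)-m_k(X)|\lesssim\E[X^k\mathbf 1\{X^2>T\}]\le\kappa^{(K-k)/2}\,\E X^K .
\]
Since $\kappa^{K-k}w_k=w_K$, we may replace $m_k(Y)$ by $m_k(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) for \texorpdfstring{$\rho\ge\kappa$}{rho at least kappa}}

Apply Lemma~\ref{lem:general} with $K=6$. By \eqref{eq:moments},
\[
m_2^2w_2+m_4^2w_4\lesssim\tau^2\big(\sigma^4+(s-3)^2\kappa^2\big).
\]
Since $\E X^6\lesssim s^2$, the next term is $O(\tau^2s^4\kappa^4)$. If $s\le4$, this is $O(\tau^2\kappa^4)$. If $s>4$, then $s\kappa\le1$ gives $s^4\kappa^4\le s^2\kappa^2\le16(s-3)^2\kappa^2$. Lastly, $|x|\le\kappa^{-1/2}$, so
\[
\Pr(X^2>4/\kappa)\le\Pr(|\xi|>\kappa^{-1/2})\lesssim\kappa^8\le\tau^2\kappa^4 .
\]
Hence $h(P_S,R)^2\lesssim\Delta_C$ for every large $S$, and Lemma~\ref{lem:sets} applies.\qed

\section{SQ lower bound for very sparse vectors}\label{sec:sparse}

Write $P_u=(1-\rho)P^0_u+\rho P^1_u$, where the superscripts $0$ and $1$ denote conditioning on $x=0$ and on $x\ne0$. Each part is itself a planted model, with $X=\sigma\xi$ and $X=\pm\sqrt s+\sigma\xi$ respectively. Their reference distributions satisfy $R=(1-\rho)R^0+\rho R^1$.

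\subsection{Conditioning on the norm}

When $s\gg\sqrt d$, samples from $P_u^1$ have atypical norm, and the $L^2(Q)$ bound is exponentially large. The norm carries no information about $u$, so for estimation we can avoid this loss.

\begin{lemma}\label{lem:angular}
For every symmetric $X$ and every large $S$, we have $h(P_S,\bar P)^2\lesssim(1+\E X^4)(L/d)^2$.
\end{lemma}

\begin{proof}
The joint law of $|X|$ and $\norm z$ does not depend on $u$. Condition on them, and put $t=|X|/\norm z$. Under $P_u$, the direction $z/\norm z$ is uniform on $\{y\in\Sph:|\ip{u,y}|=t\}$. By Fact~\ref{fact:harmonics}(i), under $P_S$ the direction has density $\sum_{\ell\text{ even}}G_\ell(t)\psi_\ell$ with respect to $\nu$. Under $\bar P$ it is uniform. So the distance $h_t$ between the two conditional laws satisfies
\[
h_t^2\le\sum_{\ell\ge2}G_\ell(t)^2W_\ell .
\]
Let $\omega$ be a coordinate of a uniform unit vector in $\R^{d-1}$, and let $r=t^2+(1-t^2)\omega^2\le1$. Fact~\ref{fact:harmonics}(iii) gives $G_\ell(t)^2\le\E_\omega r^\ell$. If $Lt^2\le1$, then \eqref{eq:levels} and Fact~\ref{fact:coordinate} yield
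\[
h_t^2\lesssim\E_\omega\big[L^2(t^4+\omega^4)e^{2L\omega^2}\big]\lesssim L^2t^4+L^2/d^2 .
\]
If $Lt^2>1$, the same bound holds because $h_t\le1$.

Now average, using the convexity of $h^2$. We have $\norm z^2=X^2+\chi^2_{d-1}$ with independent summands, so $\E t^4\le\E X^4\cdot\E(\chi^2_{d-1})^{-2}\lesssim\E X^4/d^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) for \texorpdfstring{$\rho<\kappa$}{rho below kappa}}

Let $S$ be large, and consider the intermediate distribution $P^*=(1-\rho)R^0+\rho P^1_S$. Convexity and Lemma~\ref{lem:general}, applied to $X=\sigma\xi$ with $K=2$, give
\[
h(P_S,P^*)^2\le h(P^0_S,R^0)^2\lesssim\tau^2 .
\]
We bound $h(P^*,R)$ in two ways. First, by convexity,
\begin{equation}\label{eq:mass}
h(P^*,R)^2\le\rho\,h(P^1_S,R^1)^2\lesssim\rho\min\{1,s\tau\}^2=s\min\{\rho,\tau\}^2 .
\end{equation}
The second inequality is trivial when $s\tau\ge1$, which includes the testing problem. Otherwise it is Lemma~\ref{lem:angular}.

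Second, suppose $s\le d/20$. Apply Lemmas~\ref{lem:regular} and~\ref{lem:hermite}, and Lemma~\ref{lem:tail} with $K=0$ and $T=s$:
\begin{equation}\label{eq:chi}
h(P^*,R)^2\lesssim\rho^2\norm{P^1_S-R^1}_Q^2+e^{-cd}\lesssim\min\{\rho,\tau\}^2e^{128\mu}+\tau^2 .
\end{equation}
If $s>d/20$, then $\mu\ge s^2/d>s/20$ and $e^{128\mu}\ge s$. In that case the final bound in \eqref{eq:chi} follows from \eqref{eq:mass}.

By the triangle inequality, $h(P_S,R)^2\lesssim\Delta_{128}$. Lemma~\ref{lem:sets} completes the proof.\qed

\section{Matching SQ algorithms}\label{sec:upper}

\subsection{Separating families}

A query $\phi$ \emph{separates} $P$ and $P'$ at level $n$ if $|\sqrt{P\phi}-\sqrt{P'\phi}|>2/\sqrt n$. A \emph{rival} of $P_u$ is $Q$ in the testing problem, and any $P_{u'}$ with $|\ip{u,u'}|\le\alpha$ in the estimation problem. A family of queries is \emph{separating} at level $n$ if each $P_u$ is separated from each of its rivals by some member of the family.

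The following three lemmas are proved in Appendix~\ref{app:upper}. The second is a variant of the standard way to answer real-valued queries \cite{Fel17b}.

\begin{lemma}\label{lem:separate}
Given a separating family at level $n$, ask all of its queries and output any hypothesis consistent with the answers. This solves the problem for every $u$, with $\VSTAT(n')$ for any $n'\ge n$.
\end{lemma}

\begin{lemma}[Slices]\label{lem:slices}
Let $f:\R^d\to\R$. Suppose that under both $P$ and $P'$ we have $\Pr(|f|>j)\le M(1+j)^{-4}$ for all integers $j\ge0$. If $n\ge200M/(Pf-P'f)^2$, then one of the queries $\phi_j^\pm=\min\{1,(\pm f-j)_+\}$, with $0\le j\le(Mn)^{1/4}$, separates $P$ and $P'$ at level $n$.
\end{lemma}

\begin{lemma}[Directions]\label{lem:net}
Let $1/d\le\eps^2\le L/d$ and $\alpha'=(1+\alpha)/2$. There is a set $V_\eps$ of $e^{O(L)}$ unit vectors with the following property. Whenever $|\ip{u,u'}|\le\alpha$, some $v\in V_\eps$ satisfies
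\begin{equation}\label{eq:good}
\eps\le\ip{u,v}\le2\eps,\qquad|\ip{u',v}|\le\alpha'\eps .
\end{equation}
\end{lemma}

Below, a query that involves $v$ is asked for all $v\in V_\eps$. In the analysis we fix $P_u$, a rival $P'$, and $v$ as in \eqref{eq:good}. We write $\gamma=\ip{u,v}$ and $\gamma'=\ip{u',v}$. When $P'=Q$, we use only the first condition in \eqref{eq:good} and put $\gamma'=0$.

\subsection{Polynomial queries}

\begin{lemma}\label{lem:poly}
Fix $B$ and an even $k\ge2$. If $m_k\neq0$ and $\E(\kappa X^2)^{2k}\le B$, there is a separating family of size $ne^{O(L)}$ at a level $n=O(1/(m_k^2w_k))$. For testing with $L\le\sqrt d$, one query suffices.
\end{lemma}

\begin{proof}
Take $\eps^2=L/d$. If $L>\sqrt d$, let $\ell=k$. Otherwise let $\ell=0$ for testing and $\ell=2$ for estimation. With $j=(k-\ell)/2$, in every case $\eps^{2\ell}d^{-j}=w_k$. Define
\[
p(y)=(v^\top y)^\ell\big(y^\top y/\sqrt d\big)^j\quad(y\in\mathbb C^d),\qquad
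f(z)=\E_{g'\sim N(0,I_d)}\,p(z+\im g').
\]
The function $f$ is real, by the symmetry of $g'$.

Under $P_u$ we have $z+\im g'=(X+\im\zeta)u+y^\perp$. Here $y^\perp$ is an independent complex Gaussian vector whose law is invariant under multiplication by unit complex numbers. Every monomial of positive degree in $y^\perp$ therefore has mean zero, and
\[
P_uf=m_k\,p(u)=m_k\gamma^\ell d^{-j/2}.
\]
Taking $X$ Gaussian shows that $Qf=0$. By \eqref{eq:good}, $(P_uf-P'f)^2\gtrsim m_k^2w_k$.

Next condition on $X$. Since $|\gamma|\le2\sqrt\kappa$, the variable $v^\top(z+\im g')$ has $L^r$ norm $O(1+\sqrt\kappa|X|)$ for each fixed $r$. Since $d^{-1/2}\le\kappa$, the variable $(\norm z^2-\norm{g'}^2+2\im\ip{z,g'})/\sqrt d$ has $L^r$ norm $O(1+\kappa X^2)$. The inequalities of Jensen and H\"older give
\[
P_uf^4\lesssim\E(1+\kappa X^2)^{2k}\lesssim1 ,
\]
and the same holds under $P'$. So Lemma~\ref{lem:slices} applies with $M=O(1)$.

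If $\ell=0$, then $f$ is radial and its law does not depend on $u$. One slice then works for every $u$.
\end{proof}

\subsection{Tail queries}

\begin{lemma}\label{lem:spike}
There are constants $B_0,c>0$ such that, in Model~\ref{model} with $s\kappa>B_0$, there is a separating family of size $ne^{O(L)}$ at a level
\[
n=O\Big(\frac{\rho+e^{-c\mu}}{\min\{\rho,\tau\}^2}\Big).
\]
For testing with $L\le\sqrt d$, one query suffices.
\end{lemma}

\begin{proof}
Put $a=sL/d$ and $b=s^2/d$. Then $\mu=a+b$ and $s\kappa=\max\{a,\sqrt b\}$, so $\max\{a,b\}>B_0$. We take $B_0$ sufficiently large.

\medskip\noindent\emph{Case 1: $a\ge b$.}
Here $L\ge s$, so $L^2\ge ad>d$ and $\tau=L/d>\rho$. Take $\eps^2=L/d=\rho a$, and query the indicator of
\[
\cE=\{|\ip{v,z}|>t\},\qquad t=\tfrac12(1+\alpha')\sqrt a .
\]
Given $x$, the projection $\ip{v,z}$ is $N(\gamma x,1-\theta\gamma^2)$ under $P_u$. The same formula with $\gamma'$ describes its law under $P'$.

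If $x\ne0$, then $|\gamma x|\ge\sqrt a$ and $|\gamma'x|\le\alpha'\sqrt a$. So the two conditional probabilities of $\cE$ are at least $3/4$ and at most $1/4$, respectively.

If $x=0$, both probabilities are at most $2e^{-a/8}$. The derivative of $\Pr(|N(0,y)|>t)$ in $y\in[1/2,1]$ is $O(te^{-t^2/2})$. So the two probabilities differ by $O(\eps^2\sqrt a\,e^{-a/8})=O(\rho a^{3/2}e^{-a/8})$, which is at most $\rho/4$.

Thus $P_u(\cE)-P'(\cE)\ge\rho/4$, while $P_u(\cE)\le\rho+2e^{-a/8}$. Since $a\ge\mu/2$, the query separates at the stated level.

\medskip\noindent\emph{Case 2: $b>a$.}
Let $\cE=\{\norm z^2>d+s/2\}$ and $p_0=Q(\cE)$. By $\sigma\le1$ and Bernstein's inequality,
\[
P^0_u(\cE)\le p_0\le e^{-c\min\{b,s\}}.
\]
In particular $p_0\le e^{-c\sqrt b}$. Since $b\ge\mu/2$, we also have $\sqrt{p_0}\lesssim\rho+e^{-c\mu}$ after decreasing $c$.

Recall that $\norm z^2=X^2+\chi^2_{d-1}$, and that $s\ge\sqrt{B_0d}$. Under $P^1_u$, with probability at least $3/4$,
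\begin{equation}\label{eq:typical}
X^2\ge3s/4\qquad\text{and}\qquad d-s/4<\chi^2_{d-1}\le2d .
\end{equation}
This event implies $\cE$.

\smallskip\emph{Testing.}
Query the indicator of $\cE$. Lemma~\ref{lem:general}, applied with $X=\sigma\xi$, $K=2$, $S=\Sph$ and $\log d$ in place of $L$, gives $h(\bar P^0,Q)\lesssim d^{-1/2}$. Since $\cE$ is radial,
\[
p_0-P^0_u(\cE)\lesssim\sqrt{p_0/d}=\rho\sqrt{bp_0},
\]
so this difference is at most $\rho/4$. Hence
\[
P_u(\cE)-Q(\cE)=\rho\big(P^1_u(\cE)-P^0_u(\cE)\big)-\big(p_0-P^0_u(\cE)\big)\ge\rho/4 .
\]
As $P_u(\cE)\le\rho+p_0$, this single query separates at the stated level.

\smallskip\emph{Estimation.}
Let $s'=\min\{s,d\}$ and $\eps^2=\min\{L/d,1/s'\}$. We use the slices of
\[
f=\mathbf 1_\cE\cdot U,\qquad U=d\ip{v,z}^2/\norm z^2 .
\]
Given $|X|$ and $\norm z$, and with $t=|X|/\norm z$, the mean of $U$ is $d\gamma^2t^2+\frac d{d-1}(1-\gamma^2)(1-t^2)$. Therefore
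\[
P_uf-P'f=\frac d{d-1}\,(\gamma^2-\gamma'^2)\;\E\big[\mathbf 1_\cE\,(dt^2-1)\big].
\]
On the event \eqref{eq:typical} we have $dt^2\ge s'/4$, so $\E[\mathbf 1_\cE\,dt^2]\ge3\rho s'/16$.

We also have $P_u(\cE)\le\rho+p_0\le\rho s'/16$. For $s\le d$, this holds because $\rho s'=1$ and both $\rho$ and $p_0$ are small. For $s>d$, it holds because $p_0\le e^{-cs}\le\rho$ and $s'=d$. Thus
\[
P_uf-P'f\gtrsim\eps^2\rho s'=\min\{\rho,\tau\}.
\]

It remains to bound the tails of $f$. We have $U\le2d\gamma^2t^2+2d\omega^2$, where $\omega$ is a coordinate of a uniform unit vector in $u^\perp$. Under both $P_u^0$ and $P^1_u$, the variable $dt^2\le\min\{d,\,dX^2/\chi^2_{d-1}\}$ has $L^8$ norm $O(s')$. Since $\gamma^2\le4/s'$, we get $\E U^8=O(1)$ under both. By Cauchy--Schwarz and Markov's inequality,
\[
P_u(f>j)\le\rho P_u^1(U>j)+\sqrt{p_0\,P_u^0(U>j)}\lesssim(\rho+\sqrt{p_0})(1+j)^{-4}.
\]
The same holds under $P'$. Lemma~\ref{lem:slices} with $M=O(\rho+e^{-c\mu})$ finishes the proof.
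\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

By Lemma~\ref{lem:separate}, it suffices to find a separating family at a level $n=O(1/\Delta_c)$. Since $\Delta_c\ge d^{-4}$, a size of $ne^{O(L)}$ is $e^{O(L)}$. The single-query claim follows in each case from the lemma used.

\medskip\noindent\emph{Case $s\kappa\le1$.}
Lemma~\ref{lem:poly} applies to each $k\in\{2,4,6\}$ with $m_k\ne0$. It remains to check that
\[
\max\{m_2^2,\;m_4^2\kappa^2,\;m_6^2\kappa^4\}\gtrsim\sigma^4+(s-3)^2\kappa^2+\kappa^4 .
\]
By \eqref{eq:moments}, $\sigma^4=m_2^2$ and $(s-3)^2\le2m_4^2+18m_2^4$. This handles the first two terms. At $(s,\sigma)=(3,0)$ we have $m_6=-6$, so $|m_6|\ge1$ in a fixed neighborhood of that point. Outside the neighborhood, $\kappa^4\lesssim\sigma^4+(s-3)^2\kappa^2$.

\medskip\noindent\emph{Case $1<s\kappa\le B_0$.}
Here $\mu=O(1)$, so $\Delta_c\lesssim\tau^2$. Also $s>100$, so $m_4\ge s/2$ and $m_4^2w_4\ge\tau^2/4$. Apply Lemma~\ref{lem:poly} with $k=4$.

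\medskip\noindent\emph{Case $s\kappa>B_0$.}
Write $\Delta_c=\tau^2+\Gamma$, where $\Gamma=\min\{\rho,\tau\}^2\min\{s,e^{c\mu}\}$. Lemma~\ref{lem:spike} gives a separating family at level $O(1/\Gamma)$. Let $B_1$ be a large constant.

Suppose that $\tau^2\le B_1\rho$. We claim that $\tau^2\lesssim\Gamma$, so that this family suffices. The claim is clear if $\tau\le\rho$. Otherwise it follows from $(s\tau)^2\le B_1s$ and $(s\tau)^2\le(s\kappa)^2\le\mu+\mu^2\lesssim e^{c\mu}$.

Suppose instead that $\tau^2>B_1\rho$. The model $P^0$ has $|m_2|=1-\sigma^2\ge3/4$. By Lemma~\ref{lem:poly}, it has a separating family at a level $n_0=O(1/\tau^2)$. For $B_1$ large, $h(P_u,P_u^0)\le\sqrt\rho\le1/(2\sqrt{n_0})$. So the same family is separating for Model~\ref{model} at level $4n_0$. The better of the two families has level $O(1/\Delta_c)$.\qed

\subsection{Proof of Theorem~\ref{thm:other}}

(i) Here $m_2=\sigma^2$, $m_4=3(s-1+\sigma^4)\asymp s$ and $\E X^4\lesssim s$. With $y=\rho/\kappa\ge12\log(1/\rho)$,
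\[
\Pr(X^2>4/\kappa)\le2e^{-y}\le2\rho^6e^{-y/2}\lesssim(\rho/y)^6=\kappa^6\le w_4 .
\]
Lemma~\ref{lem:general} with $K=4$ and Lemma~\ref{lem:sets} give the lower bound. Since $s\kappa\le1$, the variable $\kappa X^2$ has bounded moments. Lemma~\ref{lem:poly} with the better of $k=2$ and $k=4$ gives the upper bound.

(ii) By symmetry, $k$ is even. Markov's inequality gives $\Pr(X^2>4/\kappa)\lesssim\kappa^{2k}\le\kappa^{k+2}\le w_k$. Lemma~\ref{lem:general} with $K=k$ and Lemma~\ref{lem:sets} give the lower bound, and Lemma~\ref{lem:poly} gives the upper bound.\qed

\section{Conclusion and discussions}

We have determined the tradeoff between the number and the accuracy of statistical queries for the Random Sparse Planted Vector problem. Non-adaptive queries that look at one projection and the norm attain it. Two questions remain.
\begin{itemize}
\item What is the right constant $\beta$ in the factor $e^{\beta\mu}$? For $(d\log d)^{-1/2}\lesssim\rho\lesssim d^{-1/2}$, it affects the critical $n$ by more than a constant factor.
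\item What is the tradeoff for Bernoulli-Gaussian vectors when $\kappa\gg\rho/\log(1/\rho)$? Unusually large entries may dominate in this range, which Theorem~\ref{thm:other} does not cover.
\end{itemize}

\appendix

\section{Probability theory facts}

Let $\omega_m$ denote a coordinate of a uniform unit vector in $\R^m$, where $m\ge3$.

\begin{fact}\label{fact:coordinate}
The density of $\omega_m$ is at most $\sqrt m\,(1-t^2)^{(m-3)/2}$. Its even moments are
\[
\E\omega_m^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)},
\]
which are at most those of $N(0,1/m)$. In particular, $\E\cosh(\lambda\omega_m)\le e^{\lambda^2/(2m)}$ and $\Pr(|\omega_m|\ge\alpha)\le2e^{-m\alpha^2/2}$.
\end{fact}

\begin{fact}[Spherical harmonics {\cite[Chapter 2]{AH12}}]\label{fact:harmonics}
Let $G_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\Sph$, normalized by $G_\ell(1)=1$. It has the parity of $\ell$.
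\begin{itemize}
\item[(i)] The average of a degree-$\ell$ spherical harmonic $H$ over $\{y\in\Sph:\ip{u,y}=t\}$ is $G_\ell(t)H(u)$.
\item[(ii)] (Funk--Hecke and Rodrigues formulas.) For smooth $F$, the kernel $F(\ip{u,v})$ on $L^2(\nu)$ acts on harmonics of degree $\ell$ as multiplication by
\[
\E\big[F(\omega_d)G_\ell(\omega_d)\big]=\frac{\E F^{(\ell)}(\omega_{d+2\ell})}{d(d+2)\cdots(d+2\ell-2)} .
\]
\item[(iii)] (Laplace's formula.) For $|t|\le1$, $G_\ell(t)=\E\big(t+\im\sqrt{1-t^2}\,\omega_{d-1}\big)^\ell$.
\end{itemize}
\end{fact}

\begin{fact}[Beckner \cite{Bec92}]\label{fact:beckner}
Let $1<p\le p'<\infty$ and $0\le t\le\sqrt{(p-1)/(p'-1)}$. The map $\psi\mapsto\sum_\ell t^\ell\psi_\ell$ is a contraction from $L^p(\nu)$ to $L^{p'}(\nu)$. In particular, $\sum_\ell r^\ell\norm{\psi_\ell}_2^2\le\norm\psi_{1+r}^2$ for $0\le r\le1$.
\end{fact}

\begin{fact}[Cram\'er's inequality \cite{Ind61}]\label{fact:cramer}
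For all $k$ and all real $y$, $|\He_k(y)|\le\sqrt{k!}\,e^{y^2/4}$.
\end{fact}

\section{Deferred proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:sets}}

Let $\eta=1/(4\sqrt n)$ and fix a query $\phi$. The set $S=\{u:\sqrt{P_u\phi}>\sqrt{R\phi}+\eta\}$ is not large, since otherwise averaging $P_u\phi$ over $S$ would give $h(P_S,R)>\eta$. The same applies to the opposite deviation, and to both deviations of $1-\phi$. So for $u$ outside a set of measure $4e^{-L}$, the numbers $p=P_u\phi$ and $p'=R\phi$ satisfy
\[
|p-p'|\le2\eta\sqrt{\min\{p,1-p\}}+\eta^2\le\sqrt{\frac{p(1-p)}{2n}}+\frac1{16n}.
\]
For such $u$, $R\phi$ is a valid answer of $\VSTAT(n)$.

Consider the oracle that returns $R\phi$ whenever this is valid, and the true expectation otherwise. Fix the coins of an algorithm with $q$ queries, and run it on the answers $R\phi$. This run does not depend on $u$. It coincides with the run on $P_u$, except for a set of $u$ of measure at most $4qe^{-L}$.

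For testing, it is also the run on $Q$, so $4qe^{-L}\ge1/3$. For estimation, its output is correct for at most a $2e^{-d\alpha^2/2}\le1/3$ fraction of directions. Again $4qe^{-L}\ge1/3$.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}

We first show that $R\ge cQ$ on the shell $\{d/2\le\norm z^2\le2d\}$. This is trivial for $R=Q$. The measure $\bar P$ is rotation invariant, and under it $\norm z^2=X^2+\chi^2_{d-1}$. At $\norm z^2=r$, the ratio of the densities is therefore
\[
\frac{d\bar P}{dQ}=\frac{\sqrt2\,\Gamma(d/2)}{\sqrt r\,\Gamma((d-1)/2)}\;\E\Big[(1-X^2/r)_+^{(d-3)/2}e^{X^2/2}\Big].
\]
Since $\Pr(X^2\le2B)\ge1/2$, this is bounded below on the shell by a positive constant.

The complement of the shell has $Q$-measure at most $\delta^2$, where $\delta=e^{-cd}$. For a query $\phi$, Cauchy--Schwarz now gives
\[
|P\phi-R\phi|\le\norm{P-R}_Q\sqrt{Q\phi}\lesssim\norm{P-R}_Q\big(\sqrt{R\phi}+\delta\big).
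\]
If $|\sqrt{P\phi}-\sqrt{R\phi}|>\delta$, then $\sqrt{P\phi}+\sqrt{R\phi}\ge(\sqrt{R\phi}+\delta)/2$. Dividing by this sum gives $|\sqrt{P\phi}-\sqrt{R\phi}|\lesssim\norm{P-R}_Q$.\qed

\section{Deferred proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:separate}}
An answer valid for $\VSTAT(n')$ is valid for $\VSTAT(n)$. Suppose that one answer is valid for two expectations $p\ge p'$. If $p\le1/n$, then $\sqrt p-\sqrt{p'}\le1/\sqrt n$. Otherwise $p-p'\le2\sqrt{p/n}$, and so $\sqrt p-\sqrt{p'}\le2/\sqrt n$. Hence $P_u$ and a rival cannot both be consistent with all the answers. The true distribution is always consistent, so the output is correct.\qed

\subsection{Proof of Lemma~\ref{lem:slices}}
We have $f=\sum_{j\ge0}(\phi_j^+-\phi_j^-)$, and $\phi_j^\pm$ has expectation at most $M(1+j)^{-4}$ under both distributions. In particular, slices with $j>(Mn)^{1/4}$ cannot separate. If no slice separates, then
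\[
|Pf-P'f|\le\sum_{j,\pm}\frac2{\sqrt n}\Big(\sqrt{P\phi_j^\pm}+\sqrt{P'\phi_j^\pm}\Big)\le8\sqrt{\frac Mn}\sum_{j\ge0}\frac1{(1+j)^2}<14\sqrt{\frac Mn}.
\]
This contradicts the assumption on $n$.\qed

\subsection{Proof of Lemma~\ref{lem:net}}
Let $\delta=(1-\alpha)/4$. Condition \eqref{eq:good} holds whenever the projection of $v$ onto the span of $u,u'$ is within $\delta\eps$ of $(1+\delta)\eps u$. For uniform $v$, this projection has density $\frac{d-2}{2\pi}(1-\norm y^2)^{(d-4)/2}$. So \eqref{eq:good} holds with probability at least
\[
p=\tfrac12(d-2)\delta^2\eps^2(1-4\eps^2)^{d/2}\gtrsim e^{-4L}.
\]
The sets of $v$ defined by \eqref{eq:good} are intersections of four halfspaces, so they form a class of VC dimension $D=O(d)$. By the net theorem of Haussler and Welzl \cite{HW87}, some set of $O((D/p)\log(D/p))$ points meets every member of the class of measure at least $p$. Since $L\ge\log d$, this size is $e^{O(L)}$.\qed

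\section{Proof of Corollary~\ref{cor:table}}

The assumptions give $(s-3)^2\asymp s^2$, $\sigma^4\le s^2\kappa^2$ and $s^2/d\le1$. Also, $\rho\ge\kappa$ if and only if $L\le\rho d$. With $a=L/(\rho d)$, both $\Delta_c$ and $\Delta_C$ have order
\[
\begin{cases}
1/(\rho^2d^2)\ \text{ for testing},\quad L^2/(\rho^2d^3)\ \text{ for estimation},&\text{if }L\le\sqrt d,\\
L^4/(\rho^2d^4)=\rho^2a^4,&\text{if }\sqrt d\le L\le\rho d,\\
(L/d)^2+\min\{\rho,\rho^2e^{\Theta(a)}\},&\text{if }L>\rho d .
\end{cases}
\]
The first line gives the last sentence of the corollary, by taking $L=\Theta(\log d)$.

For the lower bounds, take $L=c'\Lambda(n)$ with $c'$ small, and choose the constants of the corollary after $c'$. Then $\log d\le L\le d/100$. For testing, the quantity $n/(\rho^2d^2)$ is small by assumption, so we ignore that entry. Substitution bounds $n\Delta_C$ as follows.
\begin{itemize}
\item In the first two ranges $L\le\rho d$, and $n\Delta_C=O(c'^2)$.
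\item In the third range put $y=\rho^2n\le1$, so that $a=c'\log(2/y)$. Every line is $O(\rho^2a^2e^{O(a)})$. Hence $n\Delta_C\lesssim c'^2y\log^2(2/y)\,(2/y)^{1/2}=O(c'^2)$.
\item In the fourth range, $n\Delta_C\lesssim n(L/d)^2+n\rho\le c'^2+c$.
\end{itemize}
So Theorem~\ref{thm:main}(a) applies in each range.

For the upper bounds, take $L=\min\{C'\Lambda(n),d/100\}$ with $C'$ large. If $L=d/100$, then $\Delta_c\gtrsim1$, and $n\ge C$ suffices. Otherwise we argue as follows.
\begin{itemize}
\item In the first two ranges, $a^4\lesssim e^{\Theta(a)}$ gives $n\Delta_c\gtrsim\min\{n\rho,C'^2\}$, and $n\rho\ge\sqrt n$.
\item In the third range, $n\Delta_c\gtrsim\min\{n\rho,\,y(2/y)^{\Omega(C')}\}$, and $n\rho\ge C$.
\item In the fourth range $L>\rho d$, and $n\Delta_c\ge n(L/d)^2=C'^2$.
\end{itemize}
So Theorem~\ref{thm:main}(b) applies in each range.\qed

\end{document}
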